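# An exact timetable for semantic development under noisy online learning with correlated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks that start from small weights acquire semantic distinctions in stages. The exact theory of these stages assumes uncorrelated inputs and replaces individual experiences by their average. We remove both assumptions for networks with one linear hidden layer and linear or logistic outputs. The network learns by stochastic gradient descent from finitely many items, whose features are observed, possibly in part, with bounded noise that has a bounded density. The initial weight scale $\varepsilon$ and the learning rate $\eta$ tend to zero with $\log(1/\eta)\ll\log(1/\varepsilon)\ll 1/\eta$. Under a nondegeneracy condition that holds for almost every environment, we prove that the network passes through locally optimal maps of increasing rank, and that these maps determine every transition time. For linear outputs and full observation the answer is explicit, and agrees with a formula conjectured by Kunin et al. for gradient flow. In that case the content of the stages is unchanged by any invertible linear recoding of the inputs, although their timing is not. We also exhibit environments in which gradient flow violates the timetable, and is slower than online learning by an arbitrarily large factor.

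---

Children tend to master broad conceptual distinctions before fine ones [1, 2], and so do neural networks trained to predict the properties of objects [3]. A long debate concerns the origin of this order. A distinction might come early because it is easy to see, or because it predicts many other properties [2–4]. To separate these explanations, one needs a theory in which the perceptual and semantic structure of the world can disagree.

Saxe, McClelland and Ganguli [5, 6] explained developmental stages by solving the learning dynamics of a linear network with one hidden layer. Each singular mode of the input-output correlation matrix is acquired at a time inversely proportional to its singular value. Their solution assumes white inputs, which removes perceptual structure from the problem. It also averages the learning rule over experiences to obtain a gradient flow.

Much less is known when inputs are correlated. The critical points were classified by Baldi and Hornik [7]. Stagewise learning has been proved for isotropic or nearly commuting statistics [8, 9], for nearly isometric measurements [10], and for diagonal networks [11]. Li, Luo and Lyu [12] and Jacot et al. [13] proposed that learning in general proceeds one rank at a time, but their analyses of the later stages require assumptions on the trajectory. Zhang, Saxe and Latham [14] identify the relevant saddles and invariant manifolds, and treat the passage between them heuristically. Kunin et al. [15] conjectured a formula for all the transition times under general input correlations. The difficulty is that the modes no longer decouple. Each transition rearranges the weights that carry later distinctions, in a way that has no known closed form.

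Here we show that this rearrangement need not be computed if the network learns from individual noisy experiences. A bounded number of such experiences puts the weights in general position without changing their rank. From this we derive the whole developmental timetable, in the joint limit of small weights and slow learning specified below. The result needs no commutativity, no near-isometry and no hypothesis on the trajectory. It also covers partial observation and logistic outputs. To our knowledge it is the first proof of a complete timetable for a fully connected network with general correlated inputs. We state and interpret the results in the main text, and prove them in the Supplementary Material.

## A Network That Learns From Single Episodes

An episode consists of an input $x\in\mathbb R^{N_1}$, a feature vector $y\in\mathbb R^{N_3}$, and a diagonal $0/1$ matrix $M$ that marks the observed features. We call $(x,M)$ the *type* of the episode. The network has $N_2$ hidden units, input weights $B$, output weights $A$, and overall map $W=AB$. It predicts $\phi(Wx)$, where $\phi$ is either the identity or the logistic function, applied to each coordinate. After each episode it makes the backpropagation update

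$$
\Delta A=\eta\, e\,(Bx)^T,\qquad \Delta B=\eta\,A^Te\,x^T,\qquad e=M\big(y-\phi(Wx)\big). \tag{1}
$$

Time $t$ is $\eta$ times the number of episodes. Put $n=N_1+N_3$ and stack the weights into the $n\times N_2$ matrix $Z=\binom{A}{B^T}$. Then Eq. 1 reads

$$
Z\leftarrow\big(I+\eta J(ex^T)\big)Z,\qquad J(R)=\begin{pmatrix}0&R\\R^T&0\end{pmatrix}. \tag{2}
$$

We call $I+\eta J(ex^T)$ a *step matrix*. The environment and the layer sizes are fixed, and we assume the following.

- **(A1)** Episodes are independent and identically distributed, with finitely many types. For each feature, the inputs with which it is observed span $\mathbb R^{N_1}$. Also $n\ge3$.
- **(A2)** Given the type, $y$ has a bounded density with bounded support. For logistic outputs, its conditional mean lies in $(0,1)^{N_3}$.
- **(A3)** The initial weights are $\varepsilon Z_0$, where $Z_0$ is any fixed matrix of full rank.
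- **(A4)** With $T=\log(1/\varepsilon)$, we let $\varepsilon,\eta\to0$ so that $\log(1/\eta)/T\to0$ and $\eta T\to0$.

The noise in (A2) may be arbitrarily weak. An example of (A4) is $\eta=T^{-2}$.

Eq. 1 is stochastic gradient descent on the squared error or the cross-entropy. Up to a constant, the expected loss is

$$
\mathcal L(W)=\mathbb E\sum_a M_{aa}\big[\Psi((Wx)_a)-y_a(Wx)_a\big],\qquad \Psi'=\phi .
$$

By (A1) and (A2), $\mathcal L$ is strictly convex and tends to infinity with $\|W\|$. Its negative gradient $R(W)=\mathbb E[ex^T]$ is the *residual correlation* between inputs and errors. Averaging Eq. 2 gives the gradient flow $\dot Z=J(R(W))Z$.

We call $W$ *stationary* if it is a critical point of $\mathcal L$ on the manifold of matrices of its own rank. Equivalently, $R(W)W^T=0$ and $W^TR(W)=0$. The environment is *regular* if there are finitely many stationary maps, and each either is a local minimizer on that manifold or has a negative Hessian eigenvalue there. Almost every choice of the mean features gives a regular environment (Supplementary Material).

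## Acquiring Knowledge in Stages

### The timetable from small initial weights

We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of a matrix, continued by zeros. Given maps $W_0=0,W_1,\dots,W_{N_2}$, let $R_k=R(W_k)$ and $\tau_0=0$. Define $\tau_k$ to be the least number not below $\tau_{k-1}$ such that

$$
\sum_{j=0}^{k-1}\sigma_{k-j}(R_j)\,(\tau_{j+1}-\tau_j)=1. \tag{3}
$$

If there is no such number, this time and all later ones are $\infty$. We also set $\tau_{N_2+1}=\infty$.

**Theorem 1.** *Assume (A1)–(A4) in a regular environment, and fix $\delta>0$ and $\tau_{\max}<\infty$. With probability tending to one, there are maps $W_0,\dots,W_{N_2}$, where $W_k$ is a local minimizer of $\mathcal L$ among matrices of rank at most $k$, such that*

$$
\|W(\tau T)-W_k\|\le\delta\qquad\text{whenever }\ \tau_k+\delta\le\tau\le\tau_{k+1}-\delta\ \text{ and }\ \tau\le\tau_{\max}.
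$$

When each rank has only one local minimizer, both the stages and their times are deterministic.

Eq. 3 describes progress that is invisible in behavior. The $k$th singular value of $Z$ starts at order $e^{-T}$. While $j$ distinctions are known, it is in position $k-j$ among those still small, and it grows exponentially at rate $\sigma_{k-j}(R_j)$. The $k$th distinction appears when this growth has made up the initial factor $e^{-T}$. No progress is lost at a transition, even if the residual correlation afterwards points in entirely different directions.

### Why single episodes make the timetable exact

Two things could spoil this picture. The network could linger at a map that is not locally optimal for its rank. Alternatively, its largest small weights could be misaligned with the fastest growing directions. Under gradient flow, excluding these events is a transversality problem for trajectories that are not known explicitly.

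Online learning excludes both. A suitable product of boundedly many step matrices has a density on the space of *all* $n\times n$ matrices, with quantitative bounds that are polynomial in $1/\eta$. Multiplication by this product barely changes the singular values of $Z$, but it destroys exact alignments. Amplifying a perturbation of size $\eta^{C}$ takes time $O(\log(1/\eta))$, which is negligible beside $T$.

### A closed form for correlated inputs

Now take linear outputs and full observation, as in [6]. Let $\Sigma^x=\mathbb E[xx^T]$ and $\Sigma^{yx}=\mathbb E[yx^T]$, and let $d$ be the rank of $\Sigma^{yx}$. Write

$$
\Sigma^{yx}(\Sigma^x)^{-1}(\Sigma^{yx})^T=\sum_{k=1}^d s_k^2\,u_ku_k^T,\qquad P_k=\sum_{i\le k}u_iu_i^T, \tag{4}
$$

with orthonormal $u_k$.

**Theorem 2.** *Assume (A1)–(A4), linear outputs, $M=I$, and $s_1>\dots>s_d>0$. Then the environment is regular, and Theorem 1 holds with*

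$$
W_k=P_k\Sigma^{yx}(\Sigma^x)^{-1},\qquad R_k=(I-P_k)\Sigma^{yx}\qquad(k\le d). \tag{5}
$$

*The time $\tau_k$ is finite exactly when $k\le\min(d,N_2)$.*

Eqs. 3 and 5 are the timetable conjectured for gradient flow in [15]. If $\Sigma^x=I$, then $\sigma_{k-j}(R_j)=s_k$, and we recover the times $\tau_k=1/s_k$ of [6].

## Separating Perception From Meaning

In this section we keep the assumptions of Theorem 2 and take $N_2\ge d\ge1$.

### The stages do not depend on the perceptual code

**Corollary 3.** *Replacing every input $x$ by $Gx$, with $G$ invertible, leaves the predictions $W_kx$ at every stage unchanged. Suppose that the item codes $x^i$ form a basis, and that item $i$ has frequency $\pi_i$ and mean features $\bar y^i$. Then the $u_k$ are the eigenvectors of $\sum_i\pi_i\bar y^i\bar y^{iT}$, and $W_kx^i=P_k\bar y^i$.*

Two learners whose senses encode the same items in different bases therefore acquire the same distinctions in the same order, although one may acquire together what the other acquires in succession. For equally frequent items, this is the order computed in [6] for orthogonal inputs. Whenever that order runs from broad to fine, it does so however misleading the perceptual similarities are.

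### Perception sets the pace

**Corollary 4.** *For $1\le k\le d$,*

$$
\frac1{\sigma_1(R_{k-1})}\le\tau_k\le\frac1{\sigma_k(\Sigma^{yx})},\qquad\text{and}\qquad
\frac1{\|u_d^T\Sigma^{yx}\|}\le\tau_d\le\frac d{\|u_d^T\Sigma^{yx}\|}.
$$

For given $\Sigma^{yx}$, the formula for white inputs is thus an upper bound on every transition time. The quantity $\|u_k^T\Sigma^{yx}\|$ measures how strongly distinction $k$ covaries with the raw input. Up to a factor $d$, the length of development is set by this quantity for the *least* predictive distinction. While that distinction remains unlearned, it keeps driving the growth of small weights, which are then taken over by more predictive distinctions.

### When averaging over experience fails

Consider two equally frequent items, with inputs $(1,0)$ and $(0,\gamma)$, where $0<\gamma<1/2$. Let their mean features be $(1,0)$ and $(0,2)$. The second item is faint but important. Theorem 2 gives

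$$
W_1=\operatorname{diag}(0,2/\gamma),\quad \tau_1=2,\qquad W_2=\operatorname{diag}(1,2/\gamma),\quad \tau_2=4-4\gamma .
$$

So the first stage contains only the faint item, and development ends before $\tau=4$ for every $\gamma$.

**Proposition 5.** *In this environment, starting as in (A3), the entry $W_{22}(\tau T)$ tends to zero in probability in each of the following cases:*

1. *gradient flow, for $\tau<1/\gamma$;*
2. *online learning with noiseless features and $\eta T\to0$, for $\tau<1/\gamma$;*
3. *online learning with features as in (A2) and $\eta=\varepsilon^\beta$, $0<\beta\le2$, for $\tau<\beta/(2\gamma)$.*

Hence averaging can overestimate the length of development by an arbitrarily large factor, and the formula of [15] cannot hold for gradient flow in every environment. Case 2 shows that feature noise cannot be dropped from our theorems. Case 3, with $\gamma<\beta/4$, shows that the lower bound on $\eta$ in (A4) cannot be relaxed to any fixed power of $\varepsilon$.

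## Discussion

We have obtained the developmental timetable of a network whose modes do not decouple. With linear outputs and full observation, it gives perception and meaning separate roles. Predictive value decides what is known at each stage, while covariation with the raw input decides how long the stage lasts. Eq. 3 continues to hold with logistic outputs and partially observed features, where the stages need not come from any singular value decomposition.

The results are asymptotic, at fixed dimension, and concern one linear hidden layer. Theorem 2 excludes exact ties among the $s_k$, such as those of a perfectly symmetric tree, though an arbitrarily small change in the mean features removes them. When a rank has several local minimizers, Theorem 1 does not say which is selected. Finally, we have not settled whether gradient flow itself follows Eqs. 3 and 5 in almost every environment.

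---

# Supplementary Material

## Acquiring Knowledge in Stages

### Conventions

The constants $C,c>0$ may change from line to line and do not depend on $\varepsilon$ or $\eta$. The Lebesgue measure of a set $\mathcal A$ is $|\mathcal A|$. All times lie in $[0,(\tau_{\max}+1)T]$. We take $1/\eta$ to be an integer; otherwise one uses blocks of $\lceil1/\eta\rceil$ episodes as units of time.

Rotating the hidden units, $Z\mapsto ZQ$ with $Q$ orthogonal, commutes with learning and preserves $W$. Zero columns stay zero. We may therefore assume that $N_2\le n$ and that $Z_0$ has full column rank.

The *imbalance* of $Z$ is $A^TA-BB^T$, and $Z$ is *balanced* if it vanishes. Gradient flow conserves the imbalance [5, 16]. For each width $k\le N_2$, let $\mathcal K$ be the set of weights with imbalance of norm at most $1$ and loss at most $\mathcal L(0)+1$. This set is forward invariant under gradient flow. It is compact, because $\mathcal L$ is coercive and

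$$
\|A^TA\|_F^2=\|W\|_F^2+\operatorname{tr}\big[A^TA\,(A^TA-BB^T)\big].
$$

In the definition of $e$, multiply $W$ by a smooth compactly supported function of $\|Z\|_F$ that equals one on a ball containing a neighborhood of $\mathcal K$. After this modification, every step matrix is $I+O(\eta)$, and every update is the identity plus a globally $O(\eta)$-Lipschitz map. Lemma 3 will show that the modification is never active.

### Averaging over one unit of time

**Lemma 1.** *With probability tending to one, the following holds uniformly over integers $j$, over $s\in[0,1]$, and over widths $k\le N_2$. The map that carries weights from time $j$ to time $j+s$ is $o(1)$-close in $C^1(\mathcal K)$ to the time-$s$ map of gradient flow. The corresponding product of step matrices is $o(1)$-close to the solution of $\dot\Phi=J(R)\Phi$, $\Phi(0)=I$, along that flow.*

*Proof.* Each increment has the form $\eta\sum_\alpha\xi_\alpha F_\alpha(Z)$, with finitely many smooth vector fields $F_\alpha$. The coefficients $\xi_\alpha$ are the indicators of the types and their products with the coordinates of $y$. They are bounded and independent across episodes.

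By Hoeffding's inequality, all partial sums $\eta\sum(\xi_\alpha-\mathbb E\xi_\alpha)$ within a given unit of time are at most $\eta^{1/3}$ in absolute value, except with probability $C\eta^{-1}\exp(-c\eta^{-1/3})$. Since $T\le1/\eta$, this holds for all units at once with probability tending to one.

The weights change by $O(\eta)$ per episode, so summation by parts bounds the accumulated fluctuation in one unit by $O(\eta^{1/3})$. Gronwall's inequality gives closeness of the maps. The derivative with respect to the starting point and the product of step matrices satisfy, jointly with $Z$, recursions of the same form. The same argument applies to them. ∎

### Critical points at each width

**Lemma 2.** *In a regular environment, let $W$ be stationary of rank at most $k$. Its balanced factorizations of width $k$ form one orbit $\mathcal O$ under rotations of the hidden units, and $J(R(W))Z=0$ on $\mathcal O$. One of the following holds:*

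1. *The Hessian of $Z\mapsto\mathcal L(AB)$ has a negative eigenvalue on $\mathcal O$. We then call $\mathcal O$ a saddle orbit.*
2. *$W$ is a strict local minimizer among matrices of rank at most $k$, and either $\operatorname{rank}W=k$ or $R(W)=0$.*

*Conversely, every critical point $Z$ has a stationary map.*

*Proof.* Balance gives $AA^T=(WW^T)^{1/2}$ and $B^TB=(W^TW)^{1/2}$. So $W$ determines $ZZ^T$, and hence determines $Z$ up to rotation. Moreover $A$ has the column space of $W$, and $B$ has its row space. Stationarity therefore gives $RB^T=0$ and $A^TR=0$, which is $J(R)Z=0$. Conversely, these two equations imply stationarity.

If $R=0$, then $W$ is the unique global minimizer. If $R\ne0$ and $\operatorname{rank}W<k$, rotate so that one hidden unit has zero weights. Moving that unit along the top singular pair of $R$ lowers the loss at second order.

If $\operatorname{rank}W=k$, then $(A,B)\mapsto AB$ is locally a submersion onto the manifold of rank $k$. A direction of negative curvature on this manifold thus lifts to one for the weights. If there is none, regularity makes $W$ a local minimizer. It is strict, since nearby points of equal loss would also be local minimizers, and there are only finitely many stationary maps. ∎

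A stationary map satisfies $\langle R(W),W\rangle=0$, so convexity gives $\mathcal L(W)\le\mathcal L(0)$. All these orbits therefore lie in the interior of $\mathcal K$.

### Learning consists of plateaus

**Lemma 3.** *In a regular environment, on the event of Lemma 1:*

1. *$Z(t)$ stays in $\mathcal K$, and its imbalance is $o(1)$.*
2. *$\mathcal L(W(t'))\le\mathcal L(W(t))+o(1)$, uniformly over $t\le t'$.*
3. *Every sequence of realizations with $\varepsilon\to0$ has a subsequence along which $W(\tau T)$ converges to a step function $w(\tau)$ on $(0,\tau_{\max}+1)$. This function has stationary values and finitely many jumps, and convergence is locally uniform away from the jumps.*

*Proof.* In the change of the imbalance under Eq. 1, the terms of order $\eta$ cancel. So the imbalance is $O(\varepsilon^2+\eta T)=o(1)$ for as long as $Z$ is bounded.

Let $\mathcal S$ be the finite set of stationary maps. By compactness, Lemma 1 and the last assertion of Lemma 2, for every $\rho>0$ there is $c(\rho)>0$ such that, for small $\varepsilon$ and integer $j$,

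$$
\operatorname{dist}(W(j),\mathcal S)\ge\rho\quad\Longrightarrow\quad\mathcal L(W(j+1))\le\mathcal L(W(j))-c(\rho). \tag{S1}
$$

Within any one unit of time, the loss rises by at most $o(1)$.

Fix a level $\ell_0<\mathcal L(0)+1$ outside $\mathcal L(\mathcal S)$. If the loss at time $j$ is close to $\ell_0$, then Eq. S1 applies. Thus, for small $\varepsilon$, a loss that is at most $\ell_0$ at one integer time is at most $\ell_0$ at the next. Taking $\ell_0=\mathcal L(0)+1/2$ proves part 1 by induction. Taking an arbitrarily fine finite set of such levels proves part 2.

By part 2 and Eq. S1, for each $\rho$ only boundedly many integers $j$ have $\operatorname{dist}(W(j),\mathcal S)\ge\rho$. Nearly balanced weights whose map is near $\mathcal S$ are near a critical point, and so move little in one unit of time. Choose $\rho_0$ so small that one unit cannot join the $\rho_0$-neighborhoods of two different stationary maps. Pass to a subsequence along which the exceptional times for $\rho_0$, divided by $T$, converge, and along which the neighborhoods visited between them are fixed. This defines $w$.

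Let $w=W_*$ on an open interval, and take a compact subinterval. On each side of it there are integer times at which $W\to W_*$, since for every $\rho$ the exceptions are boundedly many. An excursion to a fixed distance $\rho$ from $\mathcal S$ between these times would contradict Eq. S1 and part 2. This gives uniform convergence on the subinterval. ∎

### A few episodes put the weights in general position

**Lemma 4.** *There is a finite sequence of types, called the word, with the following property. Suppose the word occupies given consecutive episodes. Condition on the types of all episodes and on the features of all other episodes. Then, for any width and any weights before the word, the product $g$ of the step matrices over the word satisfies*

$$
\mathbb P(g\in\mathcal A)\le C\eta^{-C}|\mathcal A|^{c}\qquad\text{for every Borel set }\mathcal A\subset\mathbb R^{n\times n}. \tag{S2}
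$$

*Proof.* We first find a word $(x_l,M_l)_{l\le s}$ for which the polynomial map

$$
p(v_1,\dots,v_s)=\big(I+J(v_sx_s^T)\big)\cdots\big(I+J(v_1x_1^T)\big),\qquad v_l\in\operatorname{range}M_l,
$$

has surjective differential at some point. We use a standard argument for algebraic groups [17, §7.5].

Allow complex $v_l$. Let $\mathcal P$ be the set of invertible products that contain one factor of each type, in a fixed order. The Zariski closures of $\mathcal P,\mathcal P^2,\dots$ in $GL_n(\mathbb C)$ are irreducible. They increase, because $I\in\mathcal P$. They therefore stabilize at a closed subsemigroup $G$, and a closed subsemigroup of an algebraic group is a group.

Let $J=J(vx^T)$, where $(x,M)$ is a type, $v\in\operatorname{range}M$ is real, and $vx^T\ne0$. The curve $I+\theta J$ lies in $G$ for small $\theta$. So the Lie algebra $\mathfrak g$ of $G$ contains $(I+\theta J)^{-1}J$, and hence contains both $J$ and $J^2$.

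By (A1), the matrices $vx^T$ span all $N_3\times N_1$ matrices. The matrices $J(R)$ and their commutators span the orthogonal Lie algebra $\mathfrak{so}_n$ of the form $\operatorname{diag}(I_{N_3},-I_{N_1})$. Thus $\mathfrak{so}_n\subset\mathfrak g$. As a module over this algebra,

$$
\mathfrak{gl}_n=\mathfrak{so}_n\oplus\operatorname{Sym}_0\oplus\,\mathbb CI,
$$

where $\operatorname{Sym}_0$ consists of the traceless matrices that are self-adjoint for the form. For $n\ge3$ this summand is irreducible and nontrivial. The matrix

$$
J^2=\operatorname{diag}\big(\|x\|^2vv^T,\ \|v\|^2xx^T\big)
$$

is self-adjoint for the form, has nonzero trace, and has rank $2<n$. It therefore has nonzero components in both $\operatorname{Sym}_0$ and $\mathbb CI$. It follows that $\mathfrak g=\mathfrak{gl}_n$. So $p$ has Zariski dense image for some word, and some $n^2\times n^2$ minor $q$ of its Jacobian is a nonzero real polynomial.

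Now $g=p(v)$ with $v_l=\eta e_l$. Given the earlier episodes, $e_l$ is a translate of $M_ly_l$, and so has a bounded density on $\operatorname{range}M_l$. Hence $v$ lies in the unit ball and has density at most $C\eta^{-C}$.

On the unit ball, the set $\{|q|\le\theta\}$ has measure at most $C\theta^c$ [18]. On its complement, fix the variables that do not index the minor. Bézout's theorem bounds the number of nondegenerate preimages of a point, so the change of variables formula gives

$$
\big|p^{-1}(\mathcal A)\cap\{|q|>\theta\}\big|\le C|\mathcal A|/\theta
$$

within the ball. Taking $\theta=|\mathcal A|^{1/2}$, or $\theta\to0$ if $|\mathcal A|=0$, proves Eq. S2. ∎

### Saddles are left quickly and hidden progress is kept

Fix an integer time $j$ and $k\le N_2$. Rotate the hidden units so that $Z(j)$ has orthogonal columns of decreasing length, and write $Z(j)=[Y,D]$, where $Y$ has $k$ columns. The *core* $Y(t)$, for $t\ge j$, is the network of width $k$ that starts from $Y$ and learns from the same episodes, using its own errors.

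Let $\Phi(t)$ be the product of the core's step matrices, so that $Y(t)=\Phi(t)Y$. Let $\bar\Phi(t)$ be the induced map

$$
\mathbb R^n/\operatorname{span}Y\longrightarrow\mathbb R^n/\operatorname{span}Y(t),
$$

where each quotient is identified with the orthogonal complement. Put $\omega=\sqrt{T\log(1/\eta)}$, so that $\log(1/\eta)\ll\omega\ll T$.

**Lemma 5.** *In a regular environment there is $\rho>0$ such that, with probability tending to one, the following hold for all $j$, $k$ and integers $\ell\ge1$.*

1. *If $Y(j+1),\dots,Y(j+\ell)$ all lie within $\rho$ of one saddle orbit, then $\ell\le C\big(\omega+|\log\sigma_k(Y)|\big)$.*
2. *For $t=j+\ell$ and $i\le N_2-k$,*

$$
\log\sigma_i\big(\bar\Phi(t)D\big)=\log\sigma_i\big(\bar\Phi(t)\big)+\log\sigma_i(D)+O(\omega).
$$

Part 1 uses the comparison of two trajectories from Jin et al. [19]. Part 2 is in the spirit of the stability of Lyapunov exponents under absolutely continuous perturbations [20].

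*Proof.* With probability tending to one, the word occurs within the first $\eta^{-1/2}$ episodes after every integer time. For given $j$, take its first occurrence and condition as in Lemma 4. Let $\Phi_1=I+o(1)$ be the core's product before the word, and let $g$ be its product over the word. We may restrict attention to $\|g-I\|\le1/2$.

We show that each assertion fails only for $g$ in a set of measure at most $Ce^{-c\omega}$. By Eq. S2, each failure then has probability at most $C\eta^{-C}e^{-c\omega}$. This still tends to zero after a union bound over the $O(\eta^{-2})$ choices of indices.

*Part 1.* Fix a saddle orbit $\mathcal O$. We may assume that the episodes after time $j+1$, on which we have conditioned, satisfy the estimates of Lemma 1. Let $\mathcal A_\ell$ be the set of weights at time $j+1$ whose trajectories lie within $\rho$ of $\mathcal O$ at times $j+1,\dots,j+\ell$. We claim that

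$$
|\mathcal A_\ell|\le Ce^{-c\ell}. \tag{S3}
$$

For $z\in\mathcal O$, let $H(z)$ be the Hessian and $\Pi(z)$ the projection onto its negative eigenspaces. The spectrum of $H(z)$ is constant on $\mathcal O$, and $\Pi$ is smooth. The time-one map of gradient flow has derivative $e^{-H(z)}$ at $z$. This stretches the range of $\Pi(z)$ by a factor at least $1+2c$, and does not stretch its orthogonal complement.

Take two trajectories from $\mathcal A_\ell$, with difference $\Delta_i$ at time $j+i$. Let $z_i\in\mathcal O$ be nearest to the first trajectory, and put $\Pi_i=\Pi(z_i)$. Suppose that, in Frobenius norm,

$$
\|\Delta_i\|\le4\rho,\qquad\|\Pi_i\Delta_i\|\ge\|(I-\Pi_i)\Delta_i\|. \tag{S4}
$$

Lemma 1 gives

$$
\Delta_{i+1}=e^{-H(z_i)}\Delta_i+\big(O(\rho)+o(1)\big)\|\Delta_i\|,\qquad \Pi_{i+1}=\Pi_i+O(\rho)+o(1).
$$

For small $\rho$, the second inequality of Eq. S4 therefore persists, and $\|\Pi_{i+1}\Delta_{i+1}\|\ge(1+c)\|\Pi_i\Delta_i\|$.

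The first inequality persists too. Indeed, $\Delta_{i+1}$ is $O(\rho)$, and it differs by at most $2\rho$ from a chord of $\mathcal O$ with an endpoint at $z_{i+1}$. The tangent space of $\mathcal O$ lies in the kernel of the Hessian. Hence $\|\Pi_{i+1}\Delta_{i+1}\|\le2\rho+O(\rho^2)$, and the second inequality gives $\|\Delta_{i+1}\|\le4\rho$.

By induction, Eq. S4 at $i=1$ forces $\|\Delta_1\|\le Ce^{-c\ell}$. Cover the $\rho$-neighborhood of $\mathcal O$ by finitely many balls of radius $2\rho$ centered on $\mathcal O$. In each ball, consider the lines parallel to a fixed eigenvector with negative eigenvalue at the center. Any two points of $\mathcal A_\ell$ on such a line satisfy Eq. S4. So each line meets $\mathcal A_\ell$, within the ball, in a set of diameter at most $Ce^{-c\ell}$. Fubini's theorem gives Eq. S3.

The map that carries weights from the end of the word to time $j+1$ is fixed by the conditioning, and is bi-Lipschitz with bounded constants. The linear map $g\mapsto g\Phi_1Y$ is onto, with least singular value at least $\sigma_k(Y)/2$. So the set of $g$ that lead into $\mathcal A_\ell$ has measure at most $C\sigma_k(Y)^{-nk}e^{-c\ell}$. This is at most $Ce^{-\omega}$ once $\ell$ exceeds the stated bound. There are finitely many saddle orbits, so part 1 follows.

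*Part 2.* Write $\Phi(t)=\Phi_2\,g\,\Phi_1$. The induced maps compose, so $\bar\Phi(t)=\bar\Phi_2\,\bar g\,\bar\Phi_1$.

The later errors of the core depend on $g$ only through $g\Phi_1Y$. Fix the restriction of $g$ to $\operatorname{span}(\Phi_1Y)$. This fixes $\bar\Phi_2$ and all the quotient spaces. In orthonormal coordinates, $\bar g$ is then an $(n-k)\times(n-k)$ block of the remaining entries of $g$.

For a matrix $X$, put $m_r(X)=\sigma_1(X)\cdots\sigma_r(X)$. Let $V_r$ contain the top $r$ right singular vectors of $\bar\Phi_2$, and let $U_r$ contain the top $r$ left singular vectors of $\bar\Phi_1D$. Compressing the product to the corresponding singular subspaces gives

$$
m_r(\bar\Phi_2\,\bar g\,\bar\Phi_1D)\ \ge\ m_r(\bar\Phi_2)\,m_r(\bar\Phi_1D)\,\big|\det(V_r^T\bar g\,U_r)\big|.
$$

After orthogonal changes of coordinates, the determinant is the leading $r\times r$ minor of $\bar g$. It is smaller than $e^{-\omega}$ in absolute value only on a set of measure $Ce^{-c\omega}$, uniformly in what was fixed. Fubini's theorem gives the same bound for the exceptional set of $g$.

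Outside this set, since $g$, $\Phi_1$ and their inverses are bounded,

$$
ce^{-\omega}\,m_r(\bar\Phi)\,m_r(D)\ \le\ m_r(\bar\Phi D)\ \le\ m_r(\bar\Phi)\,m_r(D).
$$

The upper bound holds for all matrices. Dividing the estimates for consecutive $r$ proves part 2. ∎

### The timetable from small initial weights

*Proof of Theorem 1.* Take any sequence $\varepsilon\to0$ of realizations on the events of Lemmas 1 and 5. It suffices to find a subsequence along which the conclusion holds.

Step matrices are $I+O(\eta)$, so the functions $T^{-1}\log\sigma_i(Z(\tau T))$, interpolated between episodes, are uniformly Lipschitz. Pass to a subsequence along which they converge uniformly to functions $f_i$, and along which Lemma 3 gives a limit $w$. By (A3) and boundedness,

$$
f_i(0)=-1,\qquad 0\ge f_1\ge f_2\ge\cdots.
$$

Let $k(\tau)$ be the number of indices $i$ with $f_i(\tau)=0$, and put $K=\min(N_1,N_3)$.

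*Step 1: every plateau is locally optimal.* Fix $\tau$ in an open interval on which $w=W_*$. Put $k=k(\tau)$ and $j=\lfloor\tau T\rfloor$, and form the core. Then $\sigma_k(Y)=e^{o(T)}$ if $k\ge1$, and $\|D\|\le e^{-aT}$ for some $a>0$.

The matrix $[Y(t),0]$ is itself a trajectory of the full network. So Gronwall's inequality gives $\|Z(t)-[Y(t),0]\|\le Ce^{C(t-j)}\|D\|$. Let $\Phi_{\rm full}(t)$ be the product of the full network's step matrices from time $j$. The step matrices of the two networks differ by $O(\eta)$ times this distance. Hence, for small fixed $h>0$,

$$
Z(t)=[Y(t),0]+o(1),\qquad\Phi_{\rm full}(t)\,\Phi(t)^{-1}=I+o(1)\qquad(j\le t\le j+hT). \tag{S5}
$$

Throughout this window the core is bounded, its imbalance is $o(1)$, and its map is $W_*+o(1)$. It therefore stays within $o(1)$ of the orbit $\mathcal O$ of balanced factorizations of $W_*$ of width $k$. By part 1 of Lemma 5, it could stay near a saddle orbit only for time $o(T)$. So case 2 of Lemma 2 holds. For $k=0$ this conclusion is trivial.

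*Step 2: growth rates on a plateau.* Put $R_*=R(W_*)$. By Lemma 1, the product of step matrices over each unit of the window is $e^{J(R_*)}+o(1)$, for the core as well as for the full network. If $R_*=0$, every $f_i$ is thus constant on $[\tau,\tau+h]$.

Otherwise $\operatorname{rank}W_*=k$. The least singular value of $Y(t)$ is then bounded below, so $f_1,\dots,f_k$ remain zero. The span of $Y(t)$ converges uniformly to the common column space $V$ of the points of $\mathcal O$, and $V\subset\ker J(R_*)$.

Identify each $(\operatorname{span}Y(t))^\perp$ with $V^\perp$ by a rotation $I+o(1)$. Then $\bar\Phi(j+\ell)$ is a product of $\ell$ matrices, each within $o(1)$ of the positive definite matrix $e^{J(R_*)}|_{V^\perp}$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $J(R_*)$ on $V^\perp$, it follows that

$$
\log\sigma_i\big(\bar\Phi(j+\ell)\big)=\ell\,(\lambda_i+o(1)). \tag{S6}
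$$

For $i=1$, the upper bound is submultiplicativity. For the lower bound, the cone of vectors within any fixed small angle $\theta$ of the top eigenspace is invariant, and each factor stretches its vectors by at least $e^{\lambda_1}\cos\theta-o(1)$. Applying this argument to exterior powers gives Eq. S6 for every $i$.

By Eq. S5, the singular values of $Z(t)$ agree with those of $[Y(t),\Phi(t)D]$ up to factors $1+o(1)$. Since $\Phi(t)D=o(1)$, column operations given by a matrix $I+o(1)$ remove its component in $\operatorname{span}Y(t)$. Hence

$$
\sigma_{k+i}(Z(t))=(1+o(1))\,\sigma_i\big(\bar\Phi(t)D\big).
$$

Part 2 of Lemma 5 and Eq. S6 now show that $f_{k+i}$ has slope $\lambda_i$ on $[\tau,\tau+h]$.

The nonzero eigenvalues of $J(R_*)$ are the numbers $\pm\sigma_i(R_*)$ with $i\le\operatorname{rank}R_*$. Stationarity gives $\operatorname{rank}R_*\le K-k$. So $J(R_*)$ has at least $n-K\ge K$ nonnegative eigenvalues on $V^\perp$. Therefore $\lambda_i=\sigma_i(R_*)$ for $i\le K-k$, and $\lambda_i\le0$ for larger $i$.

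We have shown that, at all but finitely many $\tau$, the right derivatives satisfy

$$
f_i'(\tau)=\begin{cases}0,& i\le k(\tau),\\ \sigma_{i-k(\tau)}\big(R(w(\tau))\big),& k(\tau)<i\le K,\end{cases} \tag{S7}
$$

and $f_i'(\tau)\le0$ for $i>K$. The Lipschitz function $f_i$ is thus nondecreasing if $i\le K$, and never exceeds $-1$ if $i>K$. In particular, $k(\tau)$ is nondecreasing.

*Step 3: the plateau changes only when $k(\tau)$ does.* Suppose that $k(\tau)=k$ on an open interval containing a jump of $w$. Near the jump, $W(t)$ is within $o(1)$ of the matrices of rank at most $k$. By Step 1, the value $W_*$ before the jump is a strict local minimizer among these matrices.

The map moves by $O(\eta)$ per episode. To reach another stationary map it must therefore cross a small fixed shell around $W_*$, where its loss exceeds $\mathcal L(W_*)$ by a constant. This contradicts part 2 of Lemma 3.

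*Step 4: the times.* By Step 3, $w$ takes a single value $W_k$ on the interior of the interval $\{k(\tau)=k\}$. If that interior is empty, let $W_k$ be any local minimizer among matrices of rank at most $k$.

Integrating Eq. S7 from $f_k(0)=-1$ shows, by induction on $k$, that the first zero of $f_k$ is the time $\tau_k$ of Eq. 3, whenever either lies within the time horizon. For $k>K$, the function $f_k$ has no zero and all terms in Eq. 3 vanish. The locally uniform convergence in Lemma 3 completes the proof. ∎

### Almost every environment is regular

The loss has the form $\mathcal L_0(W)-\langle\Gamma,W\rangle$, where $\mathcal L_0$ does not involve the features and $\Gamma=\mathbb E[Myx^T]$. By (A1), $\Gamma$ is a surjective linear function of the conditional means of $y$.

By Sard's theorem, a smooth function on a submanifold becomes a Morse function after the addition of almost any linear function [21, Ch. 1, §7]. So for almost every $\Gamma$, all critical points on each rank manifold are nondegenerate, and hence isolated. These critical sets are definable in the real exponential field, which is o-minimal [22]. A discrete definable set is finite, and regularity follows.

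### A closed form for correlated inputs

*Proof of Theorem 2.* The substitution $X=W(\Sigma^x)^{1/2}$ preserves rank. It turns the loss into $\tfrac12\|X-X_*\|_F^2$ plus a constant, where

$$
X_*=\Sigma^{yx}(\Sigma^x)^{-1/2}=\sum_{i\le d}s_iu_iv_i^T .
$$

Stationarity says that $X$ and $X_*-X$ have orthogonal row spaces and orthogonal column spaces. Since the $s_i$ are distinct, the stationary points are the partial sums $\sum_{i\in S}s_iu_iv_i^T$ over subsets $S$, as in [7].

Suppose $S$ contains $l$ but omits some $i<l$. Replace the $l$th term by

$$
s_l(u_l\cos\theta+u_i\sin\theta)(v_l\cos\theta+v_i\sin\theta)^T .
$$

This preserves the rank and lowers the loss by $s_l(s_i-s_l)\sin^2\theta$, so the Hessian has a negative eigenvalue. The remaining sets $S=\{1,\dots,k\}$ give the best approximations of rank $k$. The environment is therefore regular.

A local minimizer among matrices of rank at most $k$ either has rank $k$ or has $R=0$. It is thus unique, and for $k\le d$ it is given by Eq. 5. Finally, $R_j$ has rank $d-j$. So Eq. 3 has a finite solution exactly when $k\le d$, for those $k\le N_2$ at which it is imposed. ∎

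## Separating Perception From Meaning

### The stages do not depend on the perceptual code

*Proof of Corollary 3.* Recoding replaces $\Sigma^{yx}$ by $\Sigma^{yx}G^T$ and $\Sigma^x$ by $G\Sigma^xG^T$. This leaves Eq. 4 unchanged and replaces $W_k$ by $W_kG^{-1}$.

If the codes form a basis, recode them as the standard basis. Then $\Sigma^x=\operatorname{diag}(\pi_i)$, and column $i$ of $\Sigma^{yx}$ is $\pi_i\bar y^i$. Substitution into Eqs. 4 and 5 gives the remaining claims. ∎

### Perception sets the pace

*Proof of Corollary 4.* The difference $R_j-R_{j-1}$ has rank one, so $\sigma_i(R_j)\ge\sigma_{i+1}(R_{j-1})$. Hence

$$
\sigma_k(R_0)\le\sigma_{k-1}(R_1)\le\dots\le\sigma_1(R_{k-1}).
$$

Inserting the two extremes into Eq. 3 gives the first pair of bounds.

Eq. 3 also gives $\tau_k-\tau_{k-1}\le1/\sigma_1(R_{k-1})$. Moreover $\sigma_1(R_{k-1})\ge\|u_d^T\Sigma^{yx}\|$, with equality at $k=d$. Summing over $k$ gives the upper bound on $\tau_d$, and the lower bound is the first one at $k=d$. ∎

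### When averaging over experience fails

*Proof of Proposition 5.* Here $\Sigma^x=\operatorname{diag}(1/2,\gamma^2/2)$ and $\Sigma^{yx}=\operatorname{diag}(1/2,\gamma)$. Let $a_i$ be row $i$ of $A$ and $b_i$ be column $i$ of $B$. Put $Q=\|a_2\|^2+\|b_2\|^2$, so that $|W_{22}|\le Q/2$. Under gradient flow, since $R_{ij}=\Sigma^{yx}_{ij}-W_{ij}\Sigma^x_{jj}$,

$$
\dot Q=2\sum_jR_{2j}W_{2j}+2\sum_iR_{i2}W_{i2}\le4\gamma W_{22}\le2\gamma Q .
$$

Hence $Q(\tau T)\le C\varepsilon^{2-2\gamma\tau}$, which proves case 1.

For online learning, stop the process when it leaves $\mathcal K$. This has vanishing probability, because Lemma 1 and part 1 of Lemma 3 use only bounded features and $\eta T\to0$. The computation above shows that the expected value of $Q$ after one episode is at most

$$
(1+2\gamma\eta)Q+\mathbb E\big(\|\Delta a_2\|^2+\|\Delta b_2\|^2\big).
$$

The last term is $O(\eta^2)$. So $\mathbb EQ(t)\le C(\varepsilon^2+\eta)e^{2\gamma t}$, which proves case 3.

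With noiseless features, the last term is $O(\eta^2Q)$. Indeed, on item 1 we have $\Delta b_2=0$, and the error on feature 2 is $-W_{21}=O(\sqrt Q)$. On item 2, the error on feature 1 is $-\gamma W_{12}=O(\sqrt Q)$, and every other term of the two updates contains $a_2$ or $b_2$. Thus $\mathbb EQ(t)\le C\varepsilon^2e^{(2\gamma+C\eta)t}$, which proves case 2. ∎
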